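# Per-episode constraints double the dimension in Lipschitz reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of constrained episodic reinforcement learning with states in $[0,1]^D$, Lipschitz rewards and consumptions, and Wasserstein-Lipschitz transitions. Without constraints, the average regret over $K$ episodes is of order $K^{-1/(D+2)}$. We show that one linear constraint, imposed on every episode from its own initial state, slows this to $K^{-1/(2D+2)}$. The lower bound needs only two actions and two steps. A matching algorithm handles concave rewards and convex constraints, and the same rate is optimal for learning with zero violation. If violations may cancel within windows of $w$ episodes, the minimax rate is $\max\{K^{-1/(D+2)},\min\{w^{-1/2},K^{-1/(2D+2)}\}\}$ up to logarithms.

## 1 Introduction

Many constraints in sequential decision making apply to each episode separately. A treatment plan should limit the expected side effects for the patient at hand, and extra caution with the next patient does not make up for an excess. In such applications the state is usually continuous, and different episodes start in different states.

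Brantley et al. (2020) gave an optimistic algorithm, ConRL, for constrained problems with $S$ states. Its average reward regret and constraint violation scale as $S/\sqrt K$, and their Proposition 3.3 bounds each episode separately. The unconstrained rate is $\sqrt{S/K}$. They trace the gap to the failure of Bellman optimality under constraints, and they propose the Lipschitz MDPs of Song and Sun (2019) as a next step. There the gap would affect the exponent. At accuracy $\epsilon$ the cube has $S=\epsilon^{-D}$ cells. Balancing $\epsilon$ against $\sqrt{S/K}$ gives $K^{-1/(D+2)}$, whereas balancing it against $S/\sqrt K$ gives $K^{-1/(2D+2)}$.

We show that, for per-episode guarantees, **the slower rate is optimal**. Accuracy $\epsilon$ takes $\tilde\Theta(S^2/\epsilon^2)$ episodes, where $S$ is the covering number at that accuracy. So in this setting no algorithm improves on the quadratic dependence of ConRL's sample complexity. We also determine how much cancellation between episodes removes the loss.

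| Length $w$ of the windows in which errors may cancel | Minimax average regret |
|---|---|
| $w\le K^{1/(D+1)}$ | $K^{-1/(2D+2)}$ |
| $K^{1/(D+1)}\le w\le K^{2/(D+2)}$ | $w^{-1/2}$ |
| $w\ge K^{2/(D+2)}$ | $K^{-1/(D+2)}$ |

The cause is that an $\epsilon$-optimal policy may have to treat two next states at distance $\epsilon$ differently. Moving the initial state by $\epsilon^2$ can shift probability $\epsilon$ between them. This barely changes the optimal Lagrangian value, which is Lipschitz by Bellman optimality. But it changes the consumption by order $\epsilon$, so consumption must be learned at resolution $\epsilon^2$. Our algorithm accordingly finds smooth policies on a grid of side $\epsilon$ and evaluates them on a grid of side $\epsilon^2$.

**Related work.** For unconstrained Lipschitz MDPs with arbitrary initial states, Song and Sun (2019) and Sinclair et al. (2021) obtain $K^{-1/(D+2)}$, which matches the contextual bandit lower bound (Slivkins, 2014). Sinclair et al. list $K^{-1/(2D+2)}$ as a suboptimal bound for a discretized model-based method. Without constraints, a Wasserstein error in the model causes only a proportional loss (Zhou et al., 2024).

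Cancellation-free regrets for constrained MDPs were studied by Efroni et al. (2020). In tabular and linear models they decay at the unconstrained rate $K^{-1/2}$ (Efroni et al., 2020; Zhou, 2026). The same holds with zero violation, given a safe baseline (Kitamura et al., 2025). Vaswani et al. (2022) show that exact feasibility costs factors of the feasibility margin, with the same exponent of $\epsilon$. Our separation is in the exponent and holds with a constant margin. We know of no earlier minimax rate for constrained Lipschitz MDPs. The hard instance resembles the problem of conditional coverage in predictive inference (Barber et al., 2021).

Our algorithms use several existing ideas:

- The optimistic program follows Agrawal and Devanur (2014) and Brantley et al. (2020).
- The reduction to scalar objectives follows Yu et al. (2021) and Miryoosefi and Jin (2021).
- Ghosh et al. (2022) use softmax policies to make consumption values Lipschitz in the parameters of a linear model.
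- Lipschitz envelopes of optimistic values appear in Domingues et al. (2021).
- The union bound over update schedules in Appendix C is the profile argument of Zhang et al. (2024). We add a coupling so that it applies to samples drawn from different states of a cell.

## 2 Model and preliminaries

**Lipschitz constrained MDP.** The state space is $\mathcal S=[0,1]^D$ with $\rho(s,s')=\|s-s'\|_\infty$. There are $A$ actions, $H$ steps per episode and $d$ resources. Write $\mathbf m=(r,c_1,\dots,c_d)$ for the mean reward and consumptions, with coordinates $0,\dots,d$. Action $a$ in state $s$ returns an outcome in $[0,1]^{d+1}$ with mean $\mathbf m(s,a)$ and a next state with law $p(s,a)$. The two may be correlated. We assume

$$\|\mathbf m(s,a)-\mathbf m(s',a)\|_\infty\le\rho(s,s'),\qquad W_\rho\big(p(s,a),p(s',a)\big)\le\rho(s,s'),\tag{1}$$

where $W_\rho$ is the 1-Wasserstein distance.

**Protocol.** The initial states $s^1,\dots,s^K$ are arbitrary but fixed in advance. In episode $k$ the learner sees $s^k$, commits to a policy $\pi_k$ and runs it. Policies may be randomized, history-dependent or mixtures. Let $\mathbf V^\pi(s)=(V_r^\pi(s),\mathbf V_c^\pi(s))$ be the expected total outcome of $\pi$ from $s$.

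**Objectives.** We are given a concave $f:\mathbb R\to\mathbb R$ and a convex $g:\mathbb R^d\to\mathbb R$, both $L$-Lipschitz for the sup norm. The benchmark is

$$\mathrm{Opt}(s)=\sup\{f(V_r^\pi(s)):\ g(\mathbf V_c^\pi(s))\le0\},$$

and we assume that this problem is feasible at every $s^k$. The *basic setting* has $f(z)=z$ and $g(\mathbf z)=\max_i(z_i-\xi(i))$, so $L=1$.

Let $w$ divide $K$, and split the episodes into consecutive windows $B$ of length $w$. Define

$$\mathrm{RewReg}_w=\frac wK\sum_B\Big[\frac1w\sum_{k\in B}\mathrm{Opt}(s^k)-f\Big(\frac1w\sum_{k\in B}V_r^{\pi_k}(s^k)\Big)\Big]_+,$$

$$\mathrm{ConsReg}_w=\frac wK\sum_B\Big[g\Big(\frac1w\sum_{k\in B}\mathbf V_c^{\pi_k}(s^k)\Big)\Big]_+ .$$

The case $w=1$ charges every episode separately. The case $w=K$ corresponds to the averaged regrets of Brantley et al. By Jensen's inequality, each regret is largest at $w=1$ and smallest at $w=K$.

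**Theorem 2.1.** *Let $D,d\ge1$, $A,H\ge2$ and $L=1$. Up to factors polynomial in $A,H,d$ and $\log K$, the minimax value of $\mathbb E[\mathrm{RewReg}_w+\mathrm{ConsReg}_w]$ is*

$$\max\Big\{K^{-1/(D+2)},\ \min\big\{w^{-1/2},\,K^{-1/(2D+2)}\big\}\Big\}.$$

This follows from Theorem 3.1 and from Theorems 4.3 and 6.1 with failure probability $1/K$.

**Preliminaries for the analysis.** We write $\nu\phi=\int\phi\,d\nu$ and let $C$ denote absolute constants. For a failure probability $\delta$, set $\iota=C_0(d+1)\ln(2AHK/\delta)$ with $C_0$ a large absolute constant. Constant multiples of $\delta$ are absorbed into $C_0$.

Let $V_\psi^\pi$ be the value of $\pi$ for a scalar objective $\psi=(\psi_h)$. For bounded functions $U_h$ with $U_{H+1}=0$, telescoping gives the usual simulation lemma:

$$U_1(s)-V_\psi^\pi(s)=\mathbb E^\pi\sum_{h=1}^H\big[U_h(s_h)-\psi_h(s_h,a_h)-p(s_h,a_h)U_{h+1}\big].\tag{2}$$

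## 3 Lower bound in the basic setting

**The instance.** Let $\epsilon=\frac18\min\{w^{-1/2},K^{-1/(2D+2)}\}$, and write $s^{(1)}$ for the first coordinate of $s$. Only one resource is used, and its budget is $\xi=(H-1)/4$. Action 1 has deterministic outcomes

$$r(s,1)=[s^{(1)}-\tfrac14]_+,\qquad c(s,1)=\min\{r(s,1),\tfrac12\}.$$

All other actions have zero reward and consumption.

Every transition leads to $y_-=(\frac34,0,\dots,0)$ or $y_+=(\frac34+\epsilon,0,\dots,0)$. Action 1 consumes $\frac12$ at both points. It pays $\frac12$ at $y_-$ and $\frac12+\epsilon$ at $y_+$.

Let $x_1,\dots,x_M$ be the points of $2\epsilon^2\mathbb Z^D$ in the slab $[0,\frac14]\times[0,1]^{D-1}$. For $\omega\in\{\pm1\}^M$, every action at $s$ leads to $y_+$ with probability

$$q_\omega(s)=\frac12+\sum_{i=1}^M\omega_i\Big[\epsilon-\frac{\rho(s,x_i)}\epsilon\Big]_+ .$$

All episodes of a window start at the same $x_i$, and successive windows cycle through these points.

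**Theorem 3.1.** *Let $A,H\ge2$. For every algorithm, even one that knows everything except $\omega$, one of these instances gives*

$$\mathbb E[\mathrm{RewReg}_K+2\,\mathrm{ConsReg}_w]\ge\tfrac1{128}\min\big\{w^{-1/2},K^{-1/(2D+2)}\big\}.$$

*There is also an instance without consumption on which $\mathbb E\,\mathrm{RewReg}_K\ge\frac1{32}K^{-1/(D+2)}$.*

The proof is in Appendix A. The second statement is the known contextual bandit bound, included for completeness. In the first, reward errors may cancel across all $K$ episodes. The learner even knows an optimal policy for every Lagrangian $r-\lambda c$, because actions do not affect transitions. It does not know how much that policy consumes.

## 4 Matching algorithm in the concave-convex setting

Let $1/\epsilon$ now be the largest power of two with $\epsilon^{-(2D+2)}\le K$, and let $\sigma=\min\{1,\rho/\epsilon\}$. Assumption (1) also holds for the metric $\sigma$, because $\rho\le\sigma$ and $W_\sigma\le\min\{1,W_\rho/\epsilon\}$. Call a Markov policy *$\sigma$-smooth* if $\pi_h(s)$ and $\pi_h(s')$ are always within total variation distance $\sigma(s,s')$.

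**Finding smooth policies.** Each episode is a *scouting* episode with probability $\epsilon$, independently of everything else.

**Proposition 4.1.** *There is a procedure that controls the scouting episodes and uses only their data and the initial states. Before the coin of episode $k$ is tossed, it outputs a number $\eta_k\ge0$ and a set $\Pi_k$ of at most $(3/\epsilon)^{d+1}$ $\sigma$-smooth policies. With probability $1-\delta$:*

1. *For every $k$ and every policy $\pi$, some mixture $\mu$ over $\Pi_k$ has $\|\mathbf V^\pi(s^k)-\mathbf V^\mu(s^k)\|_\infty\le\eta_k$.*
2. *$\sum_k\eta_k\le CH^3A\iota\,\epsilon K$.*

**Optimistic evaluation.** We describe the next tool for any integer $1/\epsilon\le K$ and for either $\sigma=\min\{1,\rho/\epsilon\}$ or $\sigma=\rho$. Split $\mathcal S$ into $N\le K$ cells of $\sigma$-diameter at most $\epsilon$, each with a representative $x$.

A *task* $\tau$ is a pair $(\theta,\pi)$ with $\pi$ a $\sigma$-smooth policy, or a pair $(\theta,\star)$. In both cases $\|\theta\|_1\le1$. Its functions $Q^\tau_h,V^\tau_h$ are the values for the objective $\theta\cdot\mathbf m$, under $\pi$ or under optimal control respectively.

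An index $j=(x,a,h)$ is *updated* whenever its number of visits reaches a power of two. Let $n_j$ be that number at the last update, and $n_j=0$ before the first. Let $\hat p_j$ be the empirical law of the first $n_j$ next states. Let $\hat{\mathbf m}_j$ be the mean of the first $n_j$ outcomes, rounded to multiples of $\epsilon$. With $b(n)=14H^2\epsilon+2H\sqrt{\iota/n}$ and $\hat V^\tau_{H+1}=0$, set

$$\hat Q^\tau_h(s,a)=\min\Big\{H,\min_{x:\,n_j\ge\iota/\epsilon}\big[\theta\cdot\hat{\mathbf m}_j+\hat p_j\hat V^\tau_{h+1}+b(n_j)+2H^2\sigma(s,x)\big]\Big\}.\tag{3}$$

The *policy of the task* is $\pi$, or the greedy policy for $\hat Q^\tau$ in the case $\star$. Let $\hat V^\tau_h(s)$ be the mean of $\hat Q^\tau_h(s,\cdot)$ under it.

**Proposition 4.2.** *Fix a set of at most $(6K)^{d+2}$ tasks. Each episode is either skipped or runs the policy $\pi'_k$ of a task $\tau_k=(\theta_k,\cdot)$ from this set. These choices may depend on the past and on independent randomness. With probability $1-\delta$, we have $\hat V_1^\tau\ge V_1^\tau$ for all tasks, states and episodes, and*

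$$\sum_{k\text{ not skipped}}\big(\hat V_1^{\tau_k}(s^k)-\theta_k\cdot\mathbf V^{\pi'_k}(s^k)\big)\le CH^4\iota^2\,(\epsilon K+NA/\epsilon).$$

The bound is linear in $N$, with no additive $N^2$ term. This matters because we apply it with $N=\epsilon^{-2D}$.

**Our algorithm.** Run the evaluator on the non-scouting episodes, with $\sigma=\min\{1,\rho/\epsilon\}$ and cubes of side $\epsilon^2$. With $e_0,\dots,e_d$ the coordinate vectors, give each $\pi\in\Pi_k$ the confidence box

$$I_k(\pi)=\prod_{i=0}^d\big[-\hat V_1^{(-e_i,\pi)}(s^k),\ \hat V_1^{(e_i,\pi)}(s^k)\big].$$

Let $(\mu_k,\mathbf z_k)$ solve the convex program

$$\max_{\mu\in\Delta(\Pi_k),\,\mathbf z}f(z_0)\quad\text{s.t.}\quad g(z_1,\dots,z_d)\le0,\qquad \mathbf z\in\sum_\pi\mu(\pi)I_k(\pi)+[-\eta_k,\eta_k]^{d+1}.\tag{4}$$

If the program is infeasible, take any $\mu_k$. The policy $\pi_k$ scouts with probability $\epsilon$ and otherwise follows a policy drawn from $\mu_k$.

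**Theorem 4.3.** *With probability $1-\delta$, both $\mathrm{RewReg}_1$ and $\mathrm{ConsReg}_1$ are at most $CLH^4A\iota^2K^{-1/(2D+2)}$.*

The proofs are in Appendices B–D. No strictly feasible policy is required.

**Remark 4.4.** The loss is specific to multi-step problems. For $H=1$, take $\Pi_k$ to be the $A$ constant policies, $\eta_k=0$ and $\sigma=\rho$, and do not scout. With $1/\epsilon=\lfloor K^{1/(D+2)}\rfloor$, the same proof gives per-episode regrets $\tilde O(K^{-1/(D+2)})$.

## 5 Zero-violation setting

**Setting and objective.** Consider the basic setting with $\xi_{\min}=\min_i\xi(i)>0$. As in the knapsack setting of Brantley et al., the learner may spend an episode on a null policy with zero reward and consumption. An algorithm is *$\delta$-safe* if $\mathrm{ConsReg}_1=0$ with probability at least $1-\delta$ on every instance.

**Our algorithm.** If $\epsilon H\ge\xi_{\min}$, always play the null policy. Otherwise let $\operatorname{diam}$ denote the longest side of a box (zero if it is empty), and set

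$$\kappa_k=\eta_k+\sum_\pi\mu_k(\pi)\operatorname{diam}I_k(\pi),\qquad \alpha_k=\frac{\xi_{\min}-\epsilon H}{\xi_{\min}+\kappa_k}.$$

Scout as before. When not scouting, follow $\mu_k$ with probability $\alpha_k$ and the null policy otherwise.

**Theorem 5.1.** *With probability $1-\delta$, this algorithm has $\mathrm{ConsReg}_1=0$ and*

$$\mathrm{RewReg}_1\le C(1+H/\xi_{\min})H^4A\iota^2K^{-1/(2D+2)}.$$

*Conversely, for $A,H\ge2$, every $\delta$-safe algorithm has $\mathbb E\,\mathrm{RewReg}_K\ge\frac1{128}K^{-1/(2D+2)}-\delta H$ on some instance with $\xi_{\min}=(H-1)/4$.*

## 6 Long windows

When errors may cancel, the learner can correct its consumption from feedback. The standard dual method (Agrawal and Devanur, 2014; Yu et al., 2021) then suffices.

**Our algorithm.** Take $1/\epsilon=\lfloor K^{1/(D+2)}\rfloor$, $\sigma=\rho$ and cubes of side $\epsilon$. Let $\Theta$ be an $\epsilon$-net of the unit $\ell_1$ ball of $\mathbb R^{d+1}$ with $|\Theta|\le(3/\epsilon)^{d+1}$. Use the tasks $(\theta,\star)$ for $\theta\in\Theta$. In episode $k$, choose $\mathbf z_k\in[0,H]^{d+1}$ to maximize $f(z_0)$ subject to

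$$g(z_1,\dots,z_d)\le0,\qquad\theta\cdot\mathbf z\le\hat V_1^{(\theta,\star)}(s^k)\quad\text{for all }\theta\in\Theta.$$

Choose it arbitrarily if there is no such point. In each window, restart Hedge on the experts $\pm e_i$, with gain vector $\mathbf z_k-\mathbf Y_k$, where $\mathbf Y_k$ is the realized total outcome. Round the current mixture of Hedge to $\theta_k\in\Theta$, and run the policy of $(\theta_k,\star)$.

**Theorem 6.1.** *With probability $1-\delta$, both $\mathrm{RewReg}_w$ and $\mathrm{ConsReg}_w$ are at most $CL\big(H^4A\iota^2K^{-1/(D+2)}+H\sqrt{\iota/w}\big)$.*

## 7 Conclusions

The per-episode guarantee of Brantley et al. extends to Lipschitz MDPs, but its best possible rate is that of an unconstrained problem of twice the dimension. Averaged guarantees keep the unconstrained exponent.

The lower bound uses varying initial states and Wasserstein continuity. It makes no claim about tabular MDPs, a fixed initial state, or kernels that are Lipschitz in total variation. The upper bound assumes finitely many actions and initial states that do not react to the learner. We have not optimized its dependence on $A$, $H$ and $d$.

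---

**Structure of the appendices.** Appendix A proves the lower bound. Appendices B and C prove Propositions 4.1 and 4.2. Appendix D derives Theorems 4.3, 5.1 and 6.1. Appendix E states the standard tools.

## A Analysis: lower bound (Section 3)

### A.1 The instances are Lipschitz

The functions $r$ and $c$ are 1-Lipschitz. The bumps in $q_\omega$ have radius $\epsilon^2$ and disjoint interiors, so $q_\omega$ is $1/\epsilon$-Lipschitz. Hence

$$W_\rho(p(s,a),p(s',a))=\epsilon\,|q_\omega(s)-q_\omega(s')|\le\rho(s,s').$$

Also $q_\omega(x_i)=\frac12+\epsilon\omega_i$, $q_\omega(y_\pm)=\frac12$, and $M\ge\frac14(2\epsilon^2)^{-D}$.

### A.2 No policy suits both signs

For a policy $\pi$ started at $x_i$, let $\ell_\pm(\pi)$ be the value of $\mathrm{Opt}-V_r^\pi+2[V_c^\pi-\xi]_+$ when $\omega_i=\pm1$. It does not depend on the other signs.

**Lemma A.1.** *Every policy has $\ell_\pm(\pi)\ge0$ and $\ell_+(\pi)+\ell_-(\pi)\ge\epsilon/4$.*

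*Proof.* Write $q=\frac12\pm\epsilon$ and $t=(H-2)/2$, so that $2\xi=t+\frac12$. Step 1 has no reward or consumption. Let $t+u$ and $t+v$ be the expected numbers of plays of action 1 in steps $2,\dots,H$, given $s_2=y_+$ and $s_2=y_-$ respectively. The numbers $u,v$ do not depend on $q$. Let $P$ be the expected number of plays of action 1 at $y_+$. Then

$$V_c-\xi=\tfrac14(u+v-1)\pm\tfrac\epsilon2(u-v),\qquad V_r=V_c+\epsilon P,\qquad P\le\min\{t+q,\ 2V_c,\ t+qu\}.$$

For the last bound, the expected number of such plays is at most $t+u$ given $s_2=y_+$, and at most $t$ given $s_2=y_-$.

The first two bounds on $P$ give $\mathrm{Opt}\le\xi+\epsilon(t+\min\{q,\frac12\})$. Spending the budget first at $y_+$ and then at $y_-$ attains this value. Therefore

$$\ell_\pm=|V_c-\xi|+\epsilon\big(t+\min\{q,\tfrac12\}-P\big).\tag{5}$$

The same two bounds give $P\le t+\min\{q,\frac12\}+2|V_c-\xi|$. Since $2\epsilon\le1$, we get $\ell_\pm\ge0$.

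Now add (5) over the two signs. The first terms sum to

$$\max\{\tfrac12|u+v-1|,\ \epsilon|u-v|\}\ \ge\ \tfrac\epsilon2\big(|u+v-1|+|u-v|\big)\ \ge\ \epsilon(u-\tfrac12).$$

By $P\le t+qu$, the second terms sum to at least $\epsilon(1-\epsilon-u)$. The total is at least $\epsilon(\frac12-\epsilon)\ge\epsilon/4$. ∎

### A.3 Proof of Theorem 3.1

We use Assouad's method. Let $\omega,\omega'$ differ only at $i$, with $\omega_i=+1$. Only first transitions from $x_i$ distinguish them, and there are at most $K/M+w$ of these. Each contributes KL divergence $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. So the laws of the entire interaction have divergence at most

$$16\epsilon^2(K/M+w)\le2^{D+6}\epsilon^{2D+2}K+\tfrac14\le\tfrac12 .$$

By Pinsker's inequality, their total variation distance is at most $\frac12$.

Let $\bar\pi_B$ be the uniform mixture of the policies used in a window $B$ that starts at $x_i$. Integrating Lemma A.1 against the minimum of the two laws gives

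$$\mathbb E_\omega\,\ell_+(\bar\pi_B)+\mathbb E_{\omega'}\,\ell_-(\bar\pi_B)\ge\epsilon/8 .$$

For uniformly random $\omega$, every window therefore has expected loss at least $\epsilon/16$. The average loss over windows is at most $\mathrm{RewReg}_K+2\,\mathrm{ConsReg}_w$. This proves the first statement.

For the second, take $\epsilon=\frac18K^{-1/(D+2)}$ and the grid $2\epsilon\mathbb Z^D$ in the slab. Successive episodes cycle through the grid, and all transitions lead to $y_-$. Action 1 has a Bernoulli reward with mean $\frac12+\sum_i\omega_i[\epsilon-\rho(s,x_i)]_+$, and the other actions pay $\frac12$. The regrets of a policy under the two signs are nonnegative and sum to $\epsilon$. The divergence is at most $16\epsilon^2(K/M+1)\le\frac12$. The same argument gives expected regret at least $\epsilon/4$. ∎

## B Analysis: smooth policies (Proposition 4.1)

This appendix uses the $\epsilon^{-D}$ cubes of side $\epsilon$, with representatives $x$. For $j=(x,a,h)$, let $n_j$ count all scouting visits so far. Let $\hat{\mathbf m}_j$ and $\hat p_j$ be the unrounded empirical estimates from these visits.

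### B.1 Confidence radii

Let $\beta(n)=2\epsilon+3\sqrt{\epsilon^{1-D}\iota/n}$ and $\beta(0)=\infty$. We claim that with probability $1-\delta/2$, at all times and for all $j$ with $n_j\ge1$,

$$\|\hat{\mathbf m}_j-\mathbf m(x,a)\|_\infty\le\beta(n_j),\qquad W_\rho(\hat p_j,p(x,a))\le\beta(n_j).\tag{6}$$

The first bound follows from (1) and Azuma's inequality.

For the second we use the standard dyadic argument (see Weed and Bach, 2019). Let $\bar p_j$ be the average of $p(s,a)$ over the visits to $j$. Then $W_\rho(\bar p_j,p(x,a))\le\epsilon$. For a 1-Lipschitz $\phi$, let $\phi_l$ be constant on each dyadic cube of side $2^{-l}$ and agree with $\phi$ at its center. Then $\phi_0$ is constant and $\|\phi_l-\phi_{l-1}\|_\infty\le2^{-l}$. Also $\|\phi-\phi_l\|_\infty\le\epsilon/2$ when $2^{-l}=\epsilon$. By Kantorovich duality,

$$W_\rho(\hat p_j,\bar p_j)\le\epsilon+\sum_{l=1}^{\log_2(1/\epsilon)}2^{-l}\sum_{R\text{ of side }2^{-l}}|\hat p_j(R)-\bar p_j(R)|.$$

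Azuma's inequality, with a union bound over $j$, $n_j$, $l$ and the $2^{2^{lD}}$ sign patterns, bounds each inner sum by $\sqrt{2^{lD}\iota/n_j}$. Finally,

$$\sum_l2^{-l}2^{lD/2}\le\epsilon^{(1-D)/2}\sum_{l\ge1}2^{-l/2}\le3\epsilon^{(1-D)/2}.$$

This proves (6), which we assume from now on.

### B.2 Planning

Define the known, 1-Lipschitz uncertainty

$$\gamma_h(s,a)=\min\big\{1,\ \min_x[\beta(n_j)+\rho(s,x)]\big\}.$$

We plan for two kinds of objective. One is $\psi=\theta\cdot\mathbf m$ with $\|\theta\|_1\le1$ and estimate $\hat\psi_j=\theta\cdot\hat{\mathbf m}_j$. The other is $\psi=\gamma$ with $\hat\psi_j=\gamma_h(x,a)$. Put $U^\psi_{H+1}=0$ and

$$G_h(s,a)=\min\Big\{H,\min_{x:\,n_j\ge1}\big[\hat\psi_j+\hat p_jU^\psi_{h+1}+2H\beta(n_j)+H\rho(s,x)\big]\Big\},$$

$$U^\psi_h(s)=\max_aG_h(s,a),\qquad\pi^\psi_h(a\mid s)\propto\exp\big(G_h(s,a)/(H\epsilon)\big).$$

Both $G_h$ and $U^\psi_h$ are $H$-Lipschitz with values in $[-H,H]$. The exponents are thus $1/\epsilon$-Lipschitz, so $\pi^\psi$ is $\sigma$-smooth by (E2).

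**Lemma B.1.** *For every $s$,*

$$\sup_\pi V_\psi^\pi(s)\le U_1^\psi(s)\le V_\psi^{\pi^\psi}(s)+4H\,V_\gamma^{\pi^\psi}(s)+H^2\epsilon\ln A.$$

*Proof.* By (1) and the Bellman optimality equations, the optimal function $Q^\star_h$ for $\psi$ is $H$-Lipschitz. Suppose $U^\psi_{h+1}\ge V^\star_{h+1}$. By (6), each bracket in $G_h$ is at least $Q^\star_h(x,a)+H\rho(s,x)\ge Q_h^\star(s,a)$. Backward induction gives the first inequality.

By (1) and (6), every $x$ with $n_j\ge1$ satisfies

$$G_h(s,a)-\psi_h(s,a)-p(s,a)U^\psi_{h+1}\le4H\big(\beta(n_j)+\rho(s,x)\big).$$

The left side is also at most $3H$, so it is at most $4H\gamma_h(s,a)$. By (E2), the mean of $G_h(s,\cdot)$ under $\pi^\psi$ is at least $U^\psi_h(s)-H\epsilon\ln A$. Now apply (2). ∎

### B.3 The procedure and its guarantee

Let $\Theta$ be an $\epsilon$-net of the unit $\ell_1$ ball with $|\Theta|\le(3/\epsilon)^{d+1}$. Scouting episodes run $\pi^\gamma$. The outputs are

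$$\Pi_k=\{\pi^{\theta\cdot\mathbf m}:\theta\in\Theta\},\qquad\eta_k=4H\,U_1^\gamma(s^k)+H^2\epsilon\ln A+H\epsilon .$$

*Part 1.* Fix $\pi$ and $\|\theta\|_1\le1$. Apply Lemma B.1 at the net point nearest to $\theta$, and use that $U_1^\gamma$ bounds the $\gamma$-value of every policy. This gives $\pi'\in\Pi_k$ with $\theta\cdot(\mathbf V^\pi-\mathbf V^{\pi'})(s^k)\le\eta_k$. By the minimax theorem,

$$\min_\mu\|(\mathbf V^\pi-\mathbf V^\mu)(s^k)\|_\infty=\max_{\|\theta\|_1\le1}\ \min_{\pi'\in\Pi_k}\theta\cdot(\mathbf V^\pi-\mathbf V^{\pi'})(s^k)\le\eta_k .$$

*Part 2.* Let $v_k=V_\gamma^{\pi^\gamma}(s^k)$, with $\gamma$ taken at the start of episode $k$. Lemma B.1 with $\psi=\gamma$ gives $\eta_k\le20H^2v_k+CH^3A\epsilon$.

Let $Z_k=\frac1H\sum_h\gamma_h(s_h,a_h)$ if episode $k$ scouts, and $Z_k=0$ otherwise. Its conditional mean is $\epsilon v_k/H$. Let $K'$ be the number of scouting episodes. By (E1), with probability $1-\delta/2$,

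$$K'\le3\iota\epsilon K\qquad\text{and}\qquad\sum_k\epsilon v_k/H\le2\sum_kZ_k+\iota .$$

A visit to $j$ has $\gamma_h\le\min\{1,\beta(n_j)+\epsilon\}$. Summing over visits and using Cauchy–Schwarz,

$$\sum_kZ_k\le A\epsilon^{-D}+3\epsilon K'+6\sqrt{\epsilon^{1-2D}A\iota K'}\le CA\iota\,\epsilon^2K.$$

The last step uses $\epsilon^{-2D}\le\epsilon^2K$. Hence $\sum_kv_k\le CHA\iota\,\epsilon K$, and part 2 follows. ∎

## C Analysis: optimistic evaluation (Proposition 4.2)

Lipschitz constants here refer to $\sigma$. We omit $\tau$ when it is clear.

### C.1 Regularity and shadow samples

All true and estimated values lie in $[-H,H]$. Averaging over a smooth policy adds at most $2H$ to a Lipschitz constant, and maximizing adds nothing. A true Bellman backup adds at most 1. Thus $Q_h$ is Lipschitz with constant $1+(H-1)(2H+1)\le2H^2$. By (3), $\hat Q_h$ is also $2H^2$-Lipschitz. Both $V_h$ and $\hat V_h$ are therefore $4H^2$-Lipschitz.

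The next states observed at an index are not i.i.d., so we couple them with samples that are. For each $j=(x,a,h)$, draw *shadow samples* $\tilde s_{j,1},\dots,\tilde s_{j,K}\sim p(x,a)$ in advance, all independent.

Suppose the $i$-th visit to $j$ occurs at state $s$. Draw the real next state $s'_{j,i}$ given $\tilde s_{j,i}$ from an optimal coupling of $p(s,a)$ and $p(x,a)$, using (E3). Then draw the outcome from its conditional law given $(s,a,s'_{j,i})$. The sample $\tilde s_{j,i}$ has not been used earlier, so the interaction has the correct law. Given the past, $\sigma(s'_{j,i},\tilde s_{j,i})$ has mean at most $\epsilon$.

Let $\tilde p_j$ be the empirical law of the first $n_j$ shadow samples. Apply (E1), Azuma's inequality and Hoeffding's inequality respectively, with union bounds. With probability $1-\delta/2$, whenever $n_j\ge\iota/\epsilon$ and for all tasks,

$$W_\sigma(\hat p_j,\tilde p_j)\le3\epsilon,\qquad\|\hat{\mathbf m}_j-\mathbf m(x,a)\|_\infty\le2\epsilon+\sqrt{\frac\iota{n_j}},\qquad|(\tilde p_j-p(x,a))V^\tau_{h+1}|\le H\sqrt{\frac\iota{n_j}}.\tag{7}$$

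### C.2 Optimism

Assume (7) and $\hat V_{h+1}\ge V_{h+1}$. Then

$$\hat p_j\hat V_{h+1}\ge p(x,a)V_{h+1}-12H^2\epsilon-H\sqrt{\iota/n_j}.$$

By the choice of $b$, each bracket in (3) is at least $Q_h(x,a)+2H^2\sigma(s,x)\ge Q_h(s,a)$. Backward induction gives $\hat V_h\ge V_h$.

### C.3 Bounding the Bellman error

Define $\tilde V_h$ by the same recursion as $\hat V_h$, with $\tilde p_j$ in place of $\hat p_j$. By (7), each step adds at most $12H^2\epsilon$ to their distance. So $\|\hat V_h-\tilde V_h\|_\infty\le12H^3\epsilon$.

The Bellman error is

$$\mathrm{Bell}_h(s,a)=\hat Q_h(s,a)-\theta\cdot\mathbf m(s,a)-p(s,a)\hat V_{h+1}.$$

Its absolute value is at most $3H$. Suppose $s$ lies in the cell of $x$ and $n_j\ge\iota/\epsilon$. Passing from $\hat p_j$ to $\tilde p_j$, from $p(s,a)$ to $p(x,a)$, and from $\hat V$ to $\tilde V$ gives

$$(\hat p_j-p(s,a))\hat V_{h+1}\le12H^2\epsilon+4H^2\epsilon+24H^3\epsilon+(\tilde p_j-p(x,a))\tilde V_{h+1}.$$

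Using this $x$ in (3), we obtain

$$\mathrm{Bell}_h(s,a)\le60H^3\epsilon+3H\sqrt{\iota/n_j}+(\tilde p_j-p(x,a))\tilde V_{h+1}.\tag{8}$$

### C.4 Summing the data-dependent term

The *transcript* of a run lists the pairs $(j,\hat{\mathbf m}_j)$ produced by its updates, in order. Each $j$ appears at most $1+\log_2K$ times, so its length is at most $E=NAH(1+\log_2K)$. Because the means are rounded, there are at most $e^{E\iota}$ possible transcripts. A prefix of a transcript determines every $n_j$ and $\hat{\mathbf m}_j$.

Fix a possible transcript, a step $h$ and a power of two $n\le K$. Let $\mathcal F$ contain the zero function and the functions $\tilde V^\tau_{h+1}$ computed from each prefix and each task. This family has at most $e^\iota$ labels. It depends only on shadow samples of steps after $h$, so it is independent of those of step $h$.

Assign a labelled function $\phi_j\in\mathcal F$ to each of the $NA$ indices of step $h$, with at most $K/n$ nonzero labels. Given the later shadow samples, the sum

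$$\sum_j\sum_{i\le n}\big(\phi_j(\tilde s_{j,i})-p(x,a)\phi_j\big)\tag{9}$$

has at most $K$ nonzero terms. They are independent and centered, each with range of length at most $2H$. By Hoeffding's inequality, (9) exceeds $H\sqrt{6KE\iota}$ with probability at most $e^{-3E\iota}$. There are at most $Ee^{2E\iota}$ choices of transcript, $h$, $n$ and assignment. So with probability $1-\delta/4$ the bound holds for all of them, including those of the realized transcript.

In the actual run, at most $K/n$ indices of step $h$ reach $n$ visits. Each is visited at most $n$ times while $n_j=n$. For each such index, choose $\phi_j$ to maximize its term in (9). This term is nonnegative because $0\in\mathcal F$. Hence the last term of (8), summed over the visits at step $h$ with $n_j=n$, is at most $H\sqrt{6KE\iota}$.

### C.5 Final bound

Over the same visits, the middle term of (8) sums to at most

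$$3H\sqrt{\iota n}\,\min\{NA,K/n\}\le3H\sqrt{\iota NAK}.$$

There are at most $H\iota$ pairs $(h,n)$, and $E\le NAH\iota$. Each index is visited at most $2\iota/\epsilon$ times while $n_j<\iota/\epsilon$. So the Bellman errors along the realized trajectories sum to at most

$$60H^4\epsilon K+CH^{5/2}\iota^2\sqrt{NAK}+6H^2NA\iota/\epsilon .$$

By (2), the $k$-th summand of Proposition 4.2 is the conditional expectation of the total Bellman error in episode $k$. Azuma's inequality adds $CH^2\sqrt{K\iota}$, with failure probability $\delta/4$. The inequality $\sqrt{NAK}\le\epsilon K+NA/\epsilon$ completes the proof. ∎

## D Analysis: final guarantees (Sections 4–6)

### D.1 Proof of Theorem 4.3

We treat Sections 4 and 5 together, with $\alpha_k=1$ in Section 4.

The initial states are fixed, and scouting uses only its own data. So the scouting coins and trajectories can be generated before all other episodes. Conditional on them, the tasks $(\pm e_i,\pi)$ with $\pi\in\bigcup_k\Pi_k$ form a fixed set of size at most $(6K)^{d+2}$. Proposition 4.2 therefore applies, with scouting and null episodes skipped. Assume the events of Propositions 4.1 and 4.2.

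Optimism gives $\mathbf V^\pi(s^k)\in I_k(\pi)$ for all $\pi\in\Pi_k$. By Proposition 4.1, the value vector of every feasible policy is then a feasible $\mathbf z$ in (4). Thus

$$f(z_{k,0})\ge\mathrm{Opt}(s^k),\qquad g(z_{k,1},\dots,z_{k,d})\le0,\qquad\|\mathbf z_k-\mathbf V^{\mu_k}(s^k)\|_\infty\le\kappa_k.\tag{10}$$

Let $X_k=\operatorname{diam}I_k(\pi'_k)$ if episode $k$ runs a policy $\pi'_k$ drawn from $\mu_k$, and $X_k=0$ otherwise. Each side of this box is a sum of two gaps

$$\hat V_1^{(\theta,\pi_k')}(s^k)-\theta\cdot\mathbf V^{\pi'_k}(s^k),\qquad\theta=\pm e_i.$$

Take $\theta_k$ in Proposition 4.2 to be the signed coordinate with the largest gap. This choice is made only in the analysis, and it is determined before the trajectory. Since $N/\epsilon=\epsilon^{-2D-1}\le\epsilon K$, we get $\sum_kX_k\le CH^4A\iota^2\epsilon K$.

We have $X_k\in[0,2H]$, and its mean given the earlier episodes is $(1-\epsilon)\alpha_k(\kappa_k-\eta_k)$. Azuma's inequality, $\sqrt K\le\epsilon K$ and the bound on $\sum_k\eta_k$ give

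$$\sum_k\alpha_k\kappa_k\le CH^4A\iota^2\,\epsilon K.\tag{11}$$

When $\alpha_k=1$, scouting changes the value vector by at most $\epsilon H$. By (10), both regrets of episode $k$ are at most $L(\kappa_k+\epsilon H)$. Now use (11) and $\epsilon\le2K^{-1/(2D+2)}$. ∎

### D.2 Proof of Theorem 5.1

If $\epsilon H\ge\xi_{\min}$, the null policy has regret at most $H\le\epsilon H^2/\xi_{\min}$, as required.

Otherwise (10) bounds the consumption of resource $i$ by $\epsilon H+\alpha_k(\xi(i)+\kappa_k)$. This is at most $\xi(i)$, because $(\xi-\epsilon H)/(\xi+\kappa_k)$ increases with $\xi$.

The definition of $\alpha_k$ gives $(1-\alpha_k)\xi_{\min}=\epsilon H+\alpha_k\kappa_k$. So the reward regret of episode $k$ is at most

$$\epsilon H+(1-\alpha_k)H+\alpha_k\kappa_k=(1+H/\xi_{\min})(\epsilon H+\alpha_k\kappa_k).$$

Summing and applying (11) proves the upper bound.

The instances of Section 3 already contain a null policy, namely never playing action 1. On them, a $\delta$-safe algorithm has $2\,\mathbb E\,\mathrm{ConsReg}_1\le\delta H$. Theorem 3.1 with $w=1$ gives the lower bound. ∎

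### D.3 Proof of Theorem 6.1

By optimism, the value vector of every feasible policy is a candidate for $\mathbf z_k$. So the first two inequalities of (10) hold again. By Jensen's inequality they also hold for window averages. It therefore suffices to bound $\frac LK\sum_B\Delta_B$, where

$$\Delta_B=\Big\|\sum_{k\in B}\big(\mathbf z_k-\mathbf V^{\pi_k}(s^k)\big)\Big\|_\infty .$$

By (E4) and the rounding,

$$\Big\|\sum_{k\in B}(\mathbf z_k-\mathbf Y_k)\Big\|_\infty\le\sum_{k\in B}\theta_k\cdot(\mathbf z_k-\mathbf Y_k)+\epsilon Hw+CH\sqrt{w\iota}.$$

Azuma's inequality replaces $\mathbf Y_k$ by $\mathbf V^{\pi_k}(s^k)$ on both sides, in all windows, at a further cost of $CH\sqrt{w\iota}$ per window. The constraints on $\mathbf z_k$ then give

$$\Delta_B\le\sum_{k\in B}\big(\hat V_1^{(\theta_k,\star)}(s^k)-\theta_k\cdot\mathbf V^{\pi_k}(s^k)\big)+\epsilon Hw+CH\sqrt{w\iota}.$$

Sum over windows and apply Proposition 4.2, using $N/\epsilon=\epsilon^{-D-1}\le\epsilon K$ and $\epsilon\le2K^{-1/(D+2)}$. ∎

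## E Standard tools

**(E1) Multiplicative concentration.** Let $Z_k\in[0,1]$ be adapted, with conditional means $\bar Z_k$. Each of the inequalities $\sum Z_k\le2\sum\bar Z_k+t$ and $\sum\bar Z_k\le2\sum Z_k+2t$ fails with probability at most $e^{-t}$. This holds because $\exp\sum(Z_k-2\bar Z_k)$ and $\exp\sum(\bar Z_k/2-Z_k)$ are supermartingales.

**(E2) Softmax.** For $v\in\mathbb R^A$, let $\pi_v(a)\propto e^{v_a}$. Then $\sum_a\pi_v(a)v_a\ge\max_av_a-\ln A$, since entropy is at most $\ln A$. Differentiating along a segment shows that $\pi_v$ and $\pi_{v'}$ are within total variation distance $\|v-v'\|_\infty$.

**(E3) Couplings.** On a compact metric space, an optimal coupling for the 1-Wasserstein distance can be chosen as a measurable function of its two marginals (Villani, 2009, Corollary 5.22).

**(E4) Hedge.** With $n\ge2$ experts, $w$ rounds and gains in $[-H,H]$, Hedge has regret at most $CH\sqrt{w\ln n}$ on every sequence of gains (Freund and Schapire, 1997).
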